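\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amsthm,amssymb,natbib}
\usepackage[margin=1in]{geometry}
\bibpunct{(}{)}{;}{a}{,}{,}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{alg}{Algorithm}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\op}{\mathrm{op}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\HT}{\operatorname{HT}}

\begin{document}
\title{Mixtures of Regressions with Nonparametric Proportions in High Dimensions: Optimal Rates and Computational Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this article, we study how many observations are needed to fit a mixture of $k$ linear regressions whose proportions are unknown functions of $p$ Gaussian predictors. The slopes are $s$-sparse, $s=p$ is allowed, and $k$ is fixed. We show that the component parameters can be estimated at the rate $\{s\log(ep/s)/n\}^{1/2}$, which is optimal even with observed labels. No smoothness, sparsity or index structure is required of the proportions. Up to logarithmic factors, a polynomial-time procedure attains this rate from $\min(s^2,p)$ observations when the proportions are bounded away from zero. When they may vanish and the variances are equal, $\min(s,\sqrt p)^{\max(2,k-1)}$ observations suffice. Both thresholds are matched by lower bounds for low-degree polynomials, and the second is already forced by smooth single-index proportions. For single-index proportions, we also estimate the index at the same rate without a bandwidth.
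\end{abstract}

\section{Introduction}

A mixture of linear regressions describes a population of several latent groups, each with its own linear relationship between a response and predictors. Constant group proportions are often implausible, because the predictors carry information about group membership. Mixtures of experts \citep{jordan} use logistic proportions. \citet{young} and \citet{huang} left the proportions unspecified, which gives
\begin{equation}\label{model}
Y|_x\sim\sum_{j=1}^k\pi_j(x)\,N(a_j+x^T\beta_j,\sigma_j^2),\qquad x\in\R^p.
\end{equation}
Their estimators smooth over $x$ and are limited to small $p$. For this reason \citet{xiang} introduced the mixture of regression models with varying single-index proportions (MRSIP),
\begin{equation}\label{mrsip}
Y|_x\sim\sum_{j=1}^k\pi_j(\alpha^Tx)\,N(a_j+x^T\beta_j,\sigma_j^2).
\end{equation}
They proved identifiability and asymptotic normality for fixed $p$, and left open the case of diverging $p$ with sparse coefficients.

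In this article, we treat this case for Gaussian predictors and fixed $k$, and do so for the larger model (\ref{model}). Let each slope have at most $s$ nonzero entries, and put
\[
\kappa=\min(s,\sqrt p),\qquad \Delta_n=\{s\log(ep/s)/n\}^{1/2}.
\]
We find that unknown proportions cost nothing in the rate of convergence: the components can be estimated with error $O_p(\Delta_n)$ for measurable $\pi_j$. What the proportions affect is the sample size from which this can be done in polynomial time. Up to logarithmic factors, the sample sizes are as follows.
\begin{center}
\begin{tabular}{llcc}\hline
Proportions&Variances&Unlimited time&Polynomial time\\\hline
bounded away from zero&arbitrary&$s$&$\kappa^2$\\
$E\log(1/\pi_j)$ bounded, e.g.\ logistic&equal&$s$&$\kappa^2$\\
allowed to vanish&equal&$s$&$\kappa^{\max(2,k-1)}$\\\hline
\end{tabular}
\end{center}
Each entry of the last column is attained by an algorithm and matched by a lower bound for low-degree polynomials. Thus, without sparsity, about $p$ observations suffice when the groups overlap. Otherwise the threshold is $p^{(k-1)/2}$ for $k\ge3$, and the single-index restriction does not lower it.

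Most computational theory for mixtures of regressions concerns constant proportions. See, for example, \citet{liliang}, \citet{cls}, the recent preprint arXiv:2612.50967, and \citet{arpino} for the threshold $s^2$. For varying proportions, \citet{makkuva} assume logistic proportions whose coefficients are orthogonal to the slopes, and \citet{candocia} assume that each component has its own Gaussian cluster of predictors. List-decodable regression \citep{kkk,ry} applies when the proportions are bounded below, but it uses a power of $p$ that grows as the bound decreases, and it returns a list of approximate candidates.

The closest results are for Gaussian index models. \citet{damian24} and \citet{damian25} express the computational threshold through a generative exponent, which has to be determined for each model; see \citet{chenwu} for sparse indices. That theory does not cover (\ref{model}), in which $Y$ may depend on every direction of $x$. Our contributions are to determine the worst-case exponent for the slopes, to attain it with no index structure, and to reach the parametric rate without estimating the proportions.

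Several tools are adapted from earlier work. Growing a subspace from filtered moments follows \citet{chenmeka}, \citet{dikz} and \citet{damian25}, and the last paper also uses products of unfolded Hermite tensors. The product of residuals in the proof of Theorem \ref{thm:id} comes from generalized principal component analysis \citep{vidal}. Removing the proportions by projection is a form of functional differencing \citep{bonhomme}. Thresholding at an enlarged sparsity level follows \citet{jain}. Hiding a direction by quadrature goes back to \citet{dks}, and our low-degree calculation follows \citet{damian24}.

Section \ref{sec:2} treats model (\ref{model}), giving an identifiability result, the estimation procedure and its error bound. Section \ref{sec:3} treats the MRSIP and gives the index estimate and the lower bounds. Section \ref{sec:4} is a discussion, and all proofs are in the Appendix.

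\section{Mixtures of Regressions with Unrestricted Proportions}\label{sec:2}
\subsection{Model Definition and Identifiability}

Let $(x_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(x,Y)$, with $p\ge2$ and $k\ge2$ known. A latent label $\cC$ satisfies $P(\cC=j|x)=\pi_j(x)$, and
\[
Y=a_\cC+x^T\beta_\cC+\sigma_\cC\,\varepsilon,
\]
where $\varepsilon\sim N(0,1)$ is independent of $(x,\cC)$. Write $\theta_j=(a_j,\beta_j,\sigma_j)$ and $\theta=(\theta_1,\dots,\theta_k)$. Let $\dist(\theta,\theta')$ be the Euclidean distance minimized over relabelings. For a constant $L\ge1$, we use the following conditions.
\begin{description}
\item[(C1)] $x\sim N(0,I_p)$.
\item[(C2)] $|a_j|\le L$, $\|\beta_j\|\le L$, $1/L\le\sigma_j\le L$, and $\|\theta_j-\theta_l\|\ge1/L$ for $j\ne l$.
\item[(C3)] The $\pi_j$ are measurable and $E\pi_j(x)\ge1/L$.
\item[(C4)] Each $\beta_j$ has at most $s$ nonzero entries, where $1\le s\le p$.
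\end{description}
We distinguish three cases, each with an exponent $\ell$.
\begin{description}
\item[(P1)] $\pi_j(x)\ge1/L$ for all $j$ and $x$. Here $\ell=2$.
\item[(P2)] The $\sigma_j$ are equal and $E\log\{1/\pi_j(x)\}\le L$ for all $j$. Here $\ell=2$.
\item[(P3)] The $\sigma_j$ are equal. Here $\ell=\max(2,k-1)$.
\end{description}
Case (P2) includes multinomial logistic proportions with coefficient vectors of bounded norm and arbitrary direction. Below, $C$ and $c$ are positive constants that depend only on $(k,L)$.

Let $h_r$ be the orthonormal Hermite polynomials. Let $H_r(x)$ be the symmetric tensor with $\langle H_r(x),u^{\otimes r}\rangle=h_r(u^Tx)$ for unit vectors $u$. For every fixed tensor $B$,
\begin{equation}\label{bessel}
E\langle H_r(x),B\rangle^2\le\|B\|_F^2 .
\end{equation}
Given a subspace $V\subset\R^p$, let $P$ be the projection onto $V^\perp$. A \emph{feature} is a function $g=\cos(\omega Y+w^Tx)$ or $g=\sin(\omega Y+w^Tx)$ with $w\in V$. Define
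\[
T(g,r)=E\{g\,P^{\otimes r}H_r(x)\}.
\]
By (\ref{bessel}), $\|T(g,r)\|_F\le1$. Our first theorem shows that, until $V$ nearly contains all slopes, a moment of order at most $\ell$ detects one of the missing slopes. The signal is uniform over the dimension and the proportions.

\begin{thm}\label{thm:id}
Assume that (C1)--(C3) and one of (P1)--(P3) hold. For each $\rho>0$ there are $R,\eta>0$, depending only on $(k,L,\rho)$, with the following property. If $\max_j\|P\beta_j\|\ge\rho$, then
\[
|\langle T(g,r),\beta_{j_1}\otimes\cdots\otimes\beta_{j_r}\rangle|\ge\eta
\]
for some $1\le r\le\ell$, some indices $j_1,\dots,j_r$, and some feature $g$ with $|\omega|\le R$ and $\|w\|\le R$.
\end{thm}

\subsection{Estimation Procedure}

The procedure finds a subspace of bounded dimension that nearly contains the slopes, selects an initial estimate in it, and then refines that estimate. None of the steps estimates $\pi_j$.

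For the selection, let $\Theta$ be the set of parameters satisfying (C2) with $2L$ in place of $L$. Let $c_j(t;x,\theta)=\exp\{it(a_j+x^T\beta_j)-\sigma_j^2t^2/2\}$. For $\omega\in\R^{k+1}$ and $w\in\R^p$, put
\[
A(\theta,\omega,w)=e^{iw^Tx}\det\big[\,e^{i\omega_qY},\ c_1(\omega_q;x,\theta),\dots,c_k(\omega_q;x,\theta)\,\big]_{q=0,\dots,k}.
\]
At the true $\theta$, the conditional mean of the first column is a linear combination of the other columns. Hence $EA=0$ whatever the proportions are.

For the refinement, let $\phi(y|\mu,\sigma^2)$ be the normal density. Let $e(y)$ list the $3k$ functions $\phi$, $\partial_\mu\phi$ and $\partial_\sigma\phi$ at $(\mu_j,\sigma_j)$, $j=1,\dots,k$. Define
\[
G=\int e(y)e(y)^Tdy,\qquad J=\det G,\qquad \psi(y)=\operatorname{adj}(G)\,e(y),
\]
so that
\begin{equation}\label{dual}
\int\psi(y)e(y)^Tdy=J\,I_{3k}.
\end{equation}
Write $\psi_{j0},\psi_{j1},\psi_{j2}$ for the three entries belonging to component $j$. Evaluating at $y=Y$ and $\mu_l=a_l+x^T\beta_l$, set $U_j(\theta)=(\psi_{j1},\psi_{j1}x,\psi_{j2})$ and $U=(U_1,\dots,U_k)$.

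Let $\HT_q(v)$ keep the $q$ entries of $v$ that are largest in absolute value and set the others to zero, with $\HT_q(v)=v$ for $q\ge p$. Tensors of order $r$ are viewed as $p\times p^{r-1}$ matrices. The constants $R,\eta,R',\delta,\gamma,K,\nu$ below, and the meshes of all nets, depend only on $(k,L)$ and are fixed in the Appendix. Put $\tau=\eta^2/(16L^{2\ell})$ and $m=\lceil C\kappa^\ell(\log p)^{\ell+2}\rceil$.

\begin{alg}\label{alg}
Estimation of $\theta$. Each round, step and iteration uses new observations.
\begin{description}
\item[Step 1:] Start with $V=\{0\}$ and perform $\lceil2k/\tau\rceil+1$ rounds. In each round, carry out Step 1.1 for every $r\le\ell$ and every feature $g$ in a net of $\{|\omega|\le R,\ \|w\|\le R,\ w\in V\}$. Then carry out Step 1.2.

Step 1.1: Let $\hat T_1,\hat T_2$ be independent averages of $gP^{\otimes r}H_r(x)$ over $m$ observations each.
\begin{itemize}
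\item If $s\le\sqrt p$, let $\tilde T$ have the least Frobenius norm among tensors in $(V^\perp)^{\otimes r}$ whose entries are within $\tau_1=\eta/(8L^\ell s^{\ell/2})$ of those of $\hat T_1$. Set $S=\tilde T\tilde T^T$.
\item If $s>\sqrt p$, obtain $S$ by soft-thresholding the eigenvalues of $(\hat T_1\hat T_2^T+\hat T_2\hat T_1^T)/2$ at $\tau$.
\end{itemize}
Set $S=0$ if $\tilde T$ does not exist or if $\|S\|_F>1$.

Step 1.2: Add to $V$ the eigenvectors of these matrices $S$ whose eigenvalues exceed $\tau/2$.

\item[Step 2:] Let $\bar A$ be the average of $A$ over $\lfloor n/4\rfloor$ observations. Choose $\tilde\theta$, from a net of the parameters in $\Theta$ with slopes in $V$, to minimize $\max|\bar A(\tilde\theta,\omega,w)|$. The maximum is over a net of $\{\|\omega\|\le R',\ \|w\|\le R',\ w\in V\}$.

\item[Step 3:] Start from $\theta^{(0)}=\tilde\theta$. For $t=1,\dots,t_*$, let $\bar U$ be the average of $U(\theta^{(t-1)})$ over $n_t=\lfloor n(1-\nu)\nu^{t_*-t}/4\rfloor$ observations, where $t_*$ is the largest integer giving $n_1\ge1$. Form $\theta^{(t-1)}+\gamma\bar U$ and apply $\HT_{Ks}$ to each slope. Project the result onto the ball of radius $\delta$ around $\tilde\theta$ to obtain $\theta^{(t)}$. Return $\hat\theta=\theta^{(t_*)}$.
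\end{description}
\end{alg}

The dimension of $V$ and the sizes of the nets stay bounded, and $\tilde T$ solves a convex quadratic program. The number of arithmetic operations is therefore polynomial in $n$ and $p$, with a degree that depends only on $\ell$.

We also consider an \emph{exhaustive version}. It omits Step 1, and in Step 2 it uses nets of all parameters in $\Theta$ with $s$-sparse slopes and of all $2ks$-sparse $w$ with $\|w\|\le R'$.

\subsection{Asymptotic Properties}

The next theorem is our main upper bound. It holds for finite samples, so $s$, $p$ and the proportions may all change with $n$.

\begin{thm}\label{thm:main}
Assume that (C1)--(C4) hold. There is a constant $C=C(k,L)$ such that
\[
P\{\dist(\hat\theta,\theta)\le C\Delta_n\}\ge0.99
\]
in each of the following situations:
\begin{enumerate}
\item one of (P1)--(P3) holds, $n\ge C\kappa^\ell(\log p)^{\ell+2}$, and $\hat\theta$ is given by Algorithm \ref{alg};
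\item $n\ge Cs\log(ep/s)$, and $\hat\theta$ is given by the exhaustive version.
\end{enumerate}
\end{thm}

Any level below one may replace $0.99$, at the price of larger constants. The rate cannot be improved once $L$ is large enough relative to $k$. Indeed, with constant proportions, observed labels and only $\beta_1$ unknown, the problem is sparse linear regression, whose minimax rate is $\Delta_n$ \citep{raskutti}.

\section{Mixtures of Regressions with Single-Index Proportions}\label{sec:3}
\subsection{Estimation of the Index}

We now turn to model (\ref{mrsip}). By (\ref{dual}), $\psi_{j0}$ acts as a substitute for the missing label, since $E(\psi_{j0}|x)=\pi_j(\alpha^Tx)J$ at the true $\theta$. This allows an average derivative estimate in the sense of \citet{stoker}.

\begin{alg}\label{alg2}
Estimation of $\alpha$, using the remaining quarter of the sample.
\begin{description}
\item[Step 1:] Evaluate $\psi$ and $J=J(x)$ at $\hat\theta$. For $j\le k$ and $t$ in a fixed finite subset of $\R^k$, put $w=\sum_lt_l\hat\beta_l$ and average
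\[
N_{j,t}=\psi_{j0}\,e^{iw^Tx}\{(x-iw)J(x)-2\nabla J(x)\}.
\]
\item[Step 2:] Apply $\HT_{2s}$ to the real and imaginary parts of these averages. Let $\hat\alpha$ be the longest resulting vector, scaled to unit length.
\end{description}
\end{alg}

\begin{thm}\label{thm:index}
Consider model (\ref{mrsip}) in either situation of Theorem \ref{thm:main}, and let $z\sim N(0,1)$. Assume that
\begin{enumerate}
\item $\|\alpha\|=1$ and $\alpha$ has at most $s$ nonzero entries;
\item the $\pi_j$ are $L$-Lipschitz and $\max_j\operatorname{Var}\pi_j(z)\ge1/L$;
\item $\max_j|\alpha^T\beta_j|+\max_j|E\pi_j'(z)|\ge1/L$.
\end{enumerate}
Then $\min(\|\hat\alpha-\alpha\|,\|\hat\alpha+\alpha\|)\le C\Delta_n$ with probability at least $0.98$.
\end{thm}

In particular, correlation between the index and any one slope suffices, whatever the shape of the nonconstant proportions.

\subsection{Computational Lower Bounds}

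Consider model (\ref{mrsip}) with $\sigma_j=1$ and $\beta_j=b_j\alpha$ for fixed numbers $b_j$. Let $\mathbb P$ be the law of the sample when $\alpha$ is drawn uniformly from the vectors with exactly $s$ nonzero entries, each equal to $\pm s^{-1/2}$. Let $\mathbb Q$ be the law under which the $x_i$ and $Y_i$ have the same marginal distributions and are all independent. A statistic has \emph{degree at most $D$} if it is a polynomial of total degree at most $D$ in $x_1,\dots,x_n$, with coefficients that are arbitrary functions of $Y_1,\dots,Y_n$.

\begin{thm}\label{thm:lower}
There are choices of $(a_j,b_j,\pi_j)_{j\le k}$, depending only on $k$ and satisfying (C1)--(C4) with some $L=L(k)$, of the following two kinds:
\begin{enumerate}
\item for $k\ge2$, constant proportions satisfying (P1) and (P2), with $\ell=2$;
\item for $k\ge3$, infinitely differentiable proportions satisfying (P3) and the three conditions of Theorem \ref{thm:index}, with $\ell=k-1$.
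\end{enumerate}
For both choices, every statistic $f$ of degree at most $D$ with $E_{\mathbb Q}f=0$ and $E_{\mathbb Q}f^2=1$ satisfies
\begin{equation}\label{lowdeg}
(E_{\mathbb P}f)^2\le\sum_{q\ge1}\big(3Dn^{1/\ell}/\kappa\big)^q .
\end{equation}
\end{thm}

Thus, if $\kappa\to\infty$ and $n\le\kappa^{\ell-\epsilon}$ for some $\epsilon>0$, no statistic of degree $o(\kappa^{\epsilon/\ell})$ separates the mixture from independence. An estimate of $\alpha$ or of the longest slope, with a sufficiently small constant error, would give a test using a bounded number of further observations. This is because $\alpha^Tx$ and $Y$ are dependent. Bounds such as (\ref{lowdeg}) are the usual evidence of computational hardness \citep{kwb}, although they are not a proof against every polynomial-time algorithm. Part 1 is included for completeness, and the new construction is in part 2.

Requiring only $\pi_j>0$ does not remove the difficulty. Mixing the proportions of part 2 with uniform proportions, with weight $o(1/n)$, changes $\mathbb P$ by $o(1)$ in total variation. Quantitative overlap, as in (P1) or (P2), is what lowers the exponent to two.

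\section{Discussion}\label{sec:4}

In this paper, we obtained the optimal rate for mixtures of linear regressions with nonparametric proportions in high dimensions, together with matching thresholds for polynomial-time algorithms and low-degree statistics. A single index is not needed to estimate the component regressions. Its role is to make the proportions themselves a one-dimensional problem.

The results have limitations. The predictors are Gaussian with known covariance, and $k$, $L$ and $s$ are known. The constants come from compactness arguments and may be very large, so the algorithm establishes what is attainable and is not offered as a practical replacement for EM. It would be useful to find the dependence of these constants on $k$. The exact exponent also remains open when the proportions may vanish and the variances are unequal. Theorem \ref{thm:lower} shows that it is at least $k-1$.

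\appendix
\section{Proofs}

The constants are chosen in the following order: $\delta,\gamma,K,\nu$ in Section \ref{a:3}; then $R',\eta',\rho$ in Section \ref{a:2}; and then $R,\eta$ from Theorem \ref{thm:id} for this $\rho$.

\subsection{Reduction to a Fixed Dimension}

\begin{lem}\label{lem:compact}
(i) Let $\bar x$ be the coordinates of $x$ in an orthonormal basis of a subspace containing all $\beta_j$. Then $(\bar x,Y)$ follows model (\ref{model}) with proportions $E\{\pi_j(x)|\bar x\}$. Conditions (C1)--(C3) and each of (P1)--(P3) are inherited. The same holds after appending independent standard normal coordinates to $\bar x$.

(ii) In a fixed dimension, any sequence of models satisfying these conditions has a subsequence along which $\theta$ converges and the $\pi_j$ converge weakly in $L^2$. The limit satisfies the same conditions. Along the subsequence, $E\{F_n(x)e^{i\omega Y}\}$ converges to $E\{F(x)e^{i\omega Y}\}$ in the limit model whenever $F_n\to F$ in $L^2$.
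\end{lem}

\begin{proof}
For (i), the component means are functions of $\bar x$, and (P2) is inherited by Jensen's inequality. For (ii), the constraints on the proportions define a bounded, closed and convex subset of $L^2$, where closedness under (P2) follows from Fatou's lemma. This set is weakly compact. Finally,
\[
E\{F_n(x)e^{i\omega Y}\}=\sum_jE\{\pi_j(x)F_n(x)c_j(\omega;x,\theta)\}
\]
pairs weakly convergent with strongly convergent sequences.
\end{proof}

\subsection{Proof of Theorem \ref{thm:id}}

Suppose that the assertion fails for $(R,\eta)=(n,1/n)$ for every $n$. In each counterexample, let $\xi$ and $\zeta$ be coordinates of $x$ in the spans of the $(I-P)\beta_j$ and of the $P\beta_j$, respectively. Pad each to length $k$ with independent normal coordinates. Padding only multiplies the expectations involved by a factor of modulus at most one.

By Lemma \ref{lem:compact} we obtain a limit model with component means $a_j(\xi)+b_j^T\zeta$. Here the $a_j(\cdot)$ are affine and some $b_j\in\R^k$ is nonzero. Moreover,
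\[
E\{e^{i(\omega Y+w^T\xi)}\langle H_r(\zeta),b_{j_1}\otimes\cdots\otimes b_{j_r}\rangle\}=0
\]
for all $\omega$, $w$, $1\le r\le\ell$ and $j_1,\dots,j_r$. Together with the constants, these Hermite polynomials span the polynomials of degree at most $\ell$ in $b_1^T\zeta,\dots,b_k^T\zeta$. By uniqueness of Fourier transforms, every such polynomial $Q$ satisfies
\begin{equation}\label{match}
E(Q|\xi,Y)=EQ .
\end{equation}
Put $Q_0(\zeta)=\sum_j(b_j^T\zeta)^2$ and $B=EQ_0$. We derive a contradiction in each case.

\medskip\noindent\emph{Case (P1).} By (\ref{match}), $E\{(Q_0-B)e^{\lambda Y}|\xi\}=0$ for almost every $\xi$ and all rational $\lambda$. Fix such a $\xi$. A Gaussian change of measure gives
\begin{equation}\label{tilt}
\sum_j\exp\{\lambda a_j(\xi)+\lambda^2(\sigma_j^2+\|b_j\|^2)/2\}\,I_j(\lambda)=0,
\end{equation}
where $I_j(\lambda)=E_\zeta[\pi_j(\xi,\zeta+\lambda b_j)\{Q_0(\zeta+\lambda b_j)-B\}]$.

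If $b_j\ne0$, then $\lambda^2\|b_j\|^4/L-B\le I_j(\lambda)\le C(1+\lambda^2)$. As $\lambda\to\infty$, these terms of (\ref{tilt}) are therefore positive, and their sum is of exact order $\lambda^2e^{a\lambda+v\lambda^2}$ for some $a,v$.

If $b_j=0$, then $I_j$ is constant. The sum of these terms is either identically zero or of exact order $e^{a'\lambda+v'\lambda^2}$ for some $a',v'$. The ratio of the two orders tends to zero or infinity, so (\ref{tilt}) is impossible.

\medskip\noindent\emph{Cases (P2) and (P3).} Let $Y^\circ=a_\cC(\xi)+b_\cC^T\zeta$, so that $Y=Y^\circ+\sigma\varepsilon$. The noise multiplies the Fourier transforms above by $e^{-\sigma^2\omega^2/2}\ne0$. Hence (\ref{match}) also holds with $Y^\circ$ in place of $Y$.

On the event $\{|Y^\circ|>\max_j|a_j(\xi)|+\sqrt B\}$ we have $Q_0>B$. This event is determined by $(\xi,Y^\circ)$, so (\ref{match}) shows that it has probability zero. Under (P2) this is false, since a component with $b_j\ne0$ has $\pi_j>0$ almost everywhere. Under (P3) it is false if all $b_j$ are nonzero, since all $|a_j(\xi)+b_j^T\zeta|$ then exceed the bound simultaneously with positive probability.

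It remains to treat (P3) when $\mathcal N=\{j:b_j\ne0\}$ has between $1$ and $k-1$ elements. Define
\[
Q_{\xi,y}(\zeta)=\prod_{j\in\mathcal N}\{y-a_j(\xi)-b_j^T\zeta\},\qquad \bar Q_\xi(y)=E_\zeta Q_{\xi,y}(\zeta).
\]
The first polynomial has degree at most $\ell$ in $\zeta$, and the second is monic in $y$. On the event $Y^\circ\notin\{a_j(\xi):j\notin\mathcal N\}$ we have $\cC\in\mathcal N$, and hence $Q_{\xi,Y^\circ}(\zeta)=0$. Condition on $(\xi,Y^\circ)$ and apply (\ref{match}) to each monomial in the $b_j^T\zeta$. This gives $\bar Q_\xi(Y^\circ)=0$ almost surely on that event.

Thus $Y^\circ$ lies almost surely in a finite set determined by $\xi$. For $j\in\mathcal N$, the variable $a_j(\xi)+b_j^T\zeta$ has a density given $\xi$. Therefore $P(\cC=j)=0$, contrary to (C3).\qed

\subsection{Analysis of Step 1}

\begin{lem}\label{lem:step1}
With probability at least $0.999$, Step 1 returns a subspace with $\max_j\|P\beta_j\|<\rho$. Its dimension is always at most $C$.
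\end{lem}

\begin{proof}
Each $S$ has at most $4/\tau^2$ eigenvalues above $\tau/2$. The size of the net is bounded in terms of $\dim V$, and the number of rounds is bounded. So $\dim V$ and the number of matrices computed are at most $C$.

\medskip\noindent\emph{Concentration.} Condition on the earlier rounds and write $T=T(g,r)$ and $E_u=\hat T_u-T$ for $u=1,2$. We use two known facts. First, if $Z$ is a sum of independent centered $d_1\times d_2$ matrices $Z_i$ and $d=d_1+d_2$, then
\[
E\|Z\|_\op^2\le C\log d\,\max(\|EZZ^T\|_\op,\|EZ^TZ\|_\op)+C(\log d)^2E\max_i\|Z_i\|_\op^2
\]
by \citet[Theorem I]{tropp}. Second, let $F_1,\dots,F_M$ be vector-valued polynomials of degree at most $r$ in Gaussian variables. Hypercontractivity with exponent $2+\log M$ gives
\[
E\max_i\|F_i\|^2\le C(2+\log M)^r\max_iE\|F_i\|^2 .
\]
Let $\Lambda=C\log^{\ell+2}(mp)$. Recall that $|g|\le1$, and apply these facts to the diagonal matrix listing the entries of $E_1$. With (\ref{bessel}), we get
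\begin{equation}\label{maxnorm}
E\|E_1\|_{\max}^2\le\Lambda/m .
\end{equation}

Now let $s>\sqrt p$, so that $m\ge p$. Put $X=gP^{\otimes r}H_r(x)$, and let $B$ be a fixed matrix with $p^{r-1}$ columns and at most $p^r$ rows. For unit vectors $v$, (\ref{bessel}) gives
\[
E\|BX^Tv\|^2\le\|B\|_F^2,\qquad E\|XB^Tv\|^2\le p\|B\|_\op^2,\qquad E\|XB^T\|_F^2\le p\|B\|_F^2 .
\]
These bounds also hold with $g$ replaced by $1$. The two facts then imply
\begin{equation}\label{opB}
E\|E_uB^T\|_\op^2\le\Lambda(\|B\|_F^2+p\|B\|_\op^2)/m .
\end{equation}
Taking $B=I$ gives $E\|E_2\|_\op^2\le\Lambda(p^{r-1}+p)/m$, and (\ref{bessel}) gives $E\|E_2\|_F^2\le p^r/m$. Apply (\ref{opB}) with $B=T$ and, conditionally on $E_2$, with $B=E_2$. Since $\hat T_1\hat T_2^T-TT^T=E_1T^T+TE_2^T+E_1E_2^T$, we obtain
\begin{equation}\label{opnorm}
E\|\hat T_1\hat T_2^T-TT^T\|_\op^2\le C(\Lambda p/m+\Lambda^2p^\ell/m^2).
\end{equation}

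Choose the constant in $m$ large. By (\ref{maxnorm}), (\ref{opnorm}) and Markov's inequality, the following holds with probability at least $0.999$ for all rounds, features and orders. If $s\le\sqrt p$, then $\|E_1\|_{\max}\le\tau_1$. If $s>\sqrt p$, then $\|\hat T_1\hat T_2^T-TT^T\|_\op\le\tau$. We work on this event.

\medskip\noindent\emph{Progress.} Suppose that $\max_j\|P\beta_j\|\ge\rho$ at the start of a round. For two features, (\ref{bessel}) gives
\[
\|T(g,r)-T(g',r)\|_F^2\le E(g-g')^2\le C(|\omega-\omega'|^2+\|w-w'\|^2)
\]
when both are sines or both are cosines. By Theorem \ref{thm:id}, a net of small constant mesh contains a feature with $|\langle T,\beta_{j_1}\otimes\cdots\otimes\beta_{j_r}\rangle|\ge\eta/2$. Write $\beta=\beta_{j_1}$.

If $s\le\sqrt p$, then $T$ is feasible in Step 1.1, so $\|\tilde T\|_F\le1$ and $\|S\|_F\le1$. Since $\|\beta_j\|_1\le L\sqrt s$, replacing $T$ by $\tilde T$ changes the inner product by at most $2\tau_1(L\sqrt s)^\ell=\eta/4$. Hence $\beta^TS\beta\ge\eta^2/(16L^{2\ell-2})=\tau L^2$.

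If $s>\sqrt p$, Weyl's inequality gives $\|S\|_F\le\|TT^T\|_F\le1$. Also $\|S-TT^T\|_\op\le2\tau$ and $\beta^TTT^T\beta\ge4\tau L^2$. So again $\beta^TS\beta\ge\tau L^2$.

In both cases $S=PSP$. Let $W\subset V^\perp$ be spanned by the eigenvectors of $S$ added in Step 1.2, and let $P_W$ be the projection onto it. Then
\[
\tau L^2\le\beta^TS\beta\le\|P_W\beta\|^2+\tau L^2/2 .
\]
The round therefore lowers $\sum_j\|P\beta_j\|^2$ by at least $\tau L^2/2$. This sum starts at no more than $kL^2$, and no $\|P\beta_j\|$ ever increases. The lemma follows.
\end{proof}

\subsection{Analysis of Step 2}\label{a:2}

\begin{lem}\label{lem:select}
For each $\delta>0$ there are $R',\eta'>0$, depending only on $(k,L,\delta)$, with the following property. Let (C1) and (C3) hold, let the true $\theta$ and a candidate $\theta'$ lie in $\Theta$, and let $\dist(\theta,\theta')\ge\delta/2$. Then $|EA(\theta',\omega,w)|\ge\eta'$ for some $\|\omega\|\le R'$ and some $w$ in the span of the $\beta_j$ and $\beta_j'$ with $\|w\|\le R'$.
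\end{lem}

\begin{proof}
Otherwise Lemma \ref{lem:compact}, applied to this span, gives a limit model in dimension $2k$ and a candidate $\theta'\in\Theta$ such that $\dist(\theta,\theta')\ge\delta/2$ and $EA(\theta',\omega,w)=0$ for all $\omega,w$. The conditional mean of the determinant then vanishes. By continuity in $\omega$, for almost every $x$ it vanishes for all $\omega$. Hence the functions
\[
\sum_j\pi_j(x)c_j(\cdot\,;x,\theta),\quad c_1(\cdot\,;x,\theta'),\ \dots,\ c_k(\cdot\,;x,\theta')
\]
are linearly dependent.

Distinct normal characteristic functions are linearly independent, and the last $k$ functions are distinct for almost every $x$. So whenever $\pi_j(x)>0$, the function $c_j(\cdot\,;x,\theta)$ equals some $c_l(\cdot\,;x,\theta')$. By (C3), for each $j$ there is an $l$ for which this happens with positive probability, and this forces $\theta_j=\theta_l'$. Since the $\theta_j$ are distinct, $\dist(\theta,\theta')=0$, a contradiction.
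\end{proof}

We have $|A|\le(k+1)!$. On the ranges considered, $EA$ is Lipschitz in $(\theta',\omega,w)$ and $A$ is Lipschitz in $Y$, with constants depending only on $(k,L,R')$.

Suppose that $\max_j\|P\beta_j\|<\rho$, where $\rho\le\min\{1/(4L),\delta/(2k)\}$. Let $\theta^V$ be $\theta$ with its slopes projected onto $V$. Let $Y^V$ be generated from $\theta^V$ with the same $(x,\cC,\varepsilon)$. Then $\theta^V\in\Theta$, $\|\theta^V-\theta\|\le\delta/2$ and $E|Y-Y^V|\le k\rho$.

Apply Lemma \ref{lem:select} to $(x,Y^V)$. For candidates with slopes in $V$, the vector $w$ it supplies lies in $V$. Choose $\rho$ and the meshes small enough in terms of $(k,L,R',\eta')$. The population criterion $\max|EA|$ is then at most $\eta'/8$ at the net point nearest to $\theta^V$. It is at least $7\eta'/8$ at every candidate with $\dist(\theta',\theta^V)\ge\delta/2$.

The nets have bounded size. By Hoeffding's inequality, $|\bar A-EA|\le\eta'/4$ on them with probability at least $0.999$. On this event,
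\begin{equation}\label{init}
\dist(\tilde\theta,\theta)\le\delta .
\end{equation}
For the exhaustive version, apply Lemma \ref{lem:select} directly to $(x,Y)$. The nets have logarithmic size at most $Cs\log(ep/s)$. Hoeffding's inequality therefore gives (\ref{init}) with the same probability when $n\ge Cs\log(ep/s)$.

\subsection{Analysis of Step 3 and Proof of Theorem \ref{thm:main}}\label{a:3}

\begin{lem}\label{lem:ht}
Let $\beta$ be $s$-sparse and let $K\ge2$ be an integer. Let $\|\xi\|_*$ be the largest Euclidean norm of at most $(K+1)s$ coordinates of $\xi\in\R^p$. Then
\[
\|\HT_{Ks}(v+\xi)-\beta\|\le\{1+(K-1)^{-1/2}\}(\|v-\beta\|+\|\xi\|_*).
\]
If $\xi$ is random and $E\exp(\lambda\xi_a^2)\le2$ for each coordinate, then $E\|\xi\|_*^2\le(K+1)s\log(ep/s)/\lambda$.
\end{lem}

\begin{proof}
The first claim is immediate if $Ks\ge p$. Otherwise let $u=v+\xi$, let $I$ be the set of retained coordinates, and let $I_0$ be the support of $\beta$. Then
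\[
\HT_{Ks}(u)-\beta=(u-\beta)_{I\cup I_0}-u_{I_0\setminus I}.
\]
There are at most $s$ entries in $I_0\setminus I$. Each is no larger in absolute value than any of the at least $(K-1)s$ entries in $I\setminus I_0$. Hence $\|u_{I_0\setminus I}\|^2\le\|(u-\beta)_{I\setminus I_0}\|^2/(K-1)$, which proves the first claim.

For the second, put $q=\min\{(K+1)s,p\}$. By convexity, $\exp(\lambda\|\xi\|_*^2/q)\le q^{-1}\sum_a\exp(\lambda\xi_a^2)$. Take expectations and apply Jensen's inequality.
\end{proof}

Let $\delta\le1/(8L)$ and $\|\theta'-\theta\|\le2\delta$, so that $\theta'\in\Theta$. Evaluate $\psi$ and $J$ at $\theta'$. Write $\mu_j,\mu_j'$ for the component means at $x$ under $\theta,\theta'$.

The functions $\psi$, $J$ and $\partial J/\partial\mu_l$ are bounded by $C$. Also $J\ge0$, with $J>0$ whenever the pairs $(\mu_j',\sigma_j')$ are distinct. To see the last point, note that a combination of distinct normal densities with polynomial coefficients can vanish only if all the coefficients do, by comparison of the tails.

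The second derivatives of $\phi$ in $(\mu,\sigma)$ have bounded $L^1(dy)$ norms. Expand each true component density around $(\mu_j',\sigma_j')$ and use (\ref{dual}). This gives
\begin{equation}\label{expand}
E\{(\psi_{j0},\psi_{j1},\psi_{j2})\,|\,x\}=\pi_j(x)J(x)\,(1,\ \mu_j-\mu_j',\ \sigma_j-\sigma_j')+\varrho_j(x),
\end{equation}
where $\|\varrho_j(x)\|\le C\sum_l\{(\mu_l-\mu_l')^2+(\sigma_l-\sigma_l')^2\}$. In particular, $(E\|\varrho_j\|^2)^{1/2}\le C\|\theta-\theta'\|^2$.

Put $\tilde x=(1,x^T)^T$. Applying the Cauchy--Schwarz inequality in each unit direction, we obtain
\[
\|EU_j(\theta')-M_j(\theta_j-\theta_j')\|\le C\|\theta-\theta'\|^2,
\]
where $M_j$ is block diagonal with blocks $E(\pi_jJ\tilde x\tilde x^T)$ and $E(\pi_jJ)$.

We claim that $cI\preceq M_j\preceq CI$. The upper bound holds because $J$ is bounded. For the lower bound, fix a unit vector $u$. Gaussian tail and small-ball bounds, together with $\theta'\in\Theta$, give $t=t(k,L)>0$ such that the following hold outside an event of probability $1/(2L)$:
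\begin{itemize}
\item all $|\mu_l'|\le1/t$;
\item the pairs $(\mu_l',\sigma_l')$ are at distance at least $t$ from each other;
\item $|u^T\tilde x|\ge t$.
\end{itemize}
On this good event $J\ge c$, by continuity and compactness. By (C3), the integral of $\pi_j$ over it is at least $1/(2L)$. This proves the claim.

Choose $\gamma$ with $\gamma M_j\preceq I$, and then choose $\delta$ small. For some $\nu_0<1$,
\[
\|\theta'+\gamma EU(\theta')-\theta\|\le\nu_0\|\theta'-\theta\|\qquad\text{whenever }\|\theta'-\theta\|\le2\delta.
\]
Choose $K$ so that $\nu=\nu_0\{1+(K-1)^{-1/2}\}<1$.

Now condition on (\ref{init}) and relabel so that $\|\tilde\theta-\theta\|\le\delta$. The ball in Step 3 contains $\theta$. Projection onto it therefore does not increase the error, and all iterates stay within $2\delta$ of $\theta$. Since $\psi$ is bounded, the coordinates of $\bar U-EU$ are sub-Gaussian with variance proxy $C/n_t$. With $e_t=(E\|\theta^{(t)}-\theta\|^2)^{1/2}$, Lemma \ref{lem:ht} and Minkowski's inequality give
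\[
e_t\le\nu e_{t-1}+C\{s\log(ep/s)/n_t\}^{1/2}.
\]
We have $n_t\ge cn\nu^{t_*-t}$ and $\nu^{t_*}\le C/n$. Hence
\[
e_{t_*}\le C/n+C\Delta_n\sum_{t\le t_*}\nu^{(t_*-t)/2}\le C\Delta_n .
\]
Markov's inequality, Lemma \ref{lem:step1} and (\ref{init}) prove Theorem \ref{thm:main}. Each of the three steps uses at most $n/4$ observations when the constant in the theorem is large enough.\qed

\subsection{Proof of Theorem \ref{thm:index}}

In both situations, $\Delta_n$ is as small as we wish when $C$ is large. Condition on $\hat\theta$, on the event that $\|\hat\theta-\theta\|\le\min(C\Delta_n,2\delta)$ after relabeling. Let $F_t(x)=J(x)^2e^{iw^Tx}$, with $w=\sum_lt_l\hat\beta_l$. By (\ref{expand}) and Gaussian integration by parts,
\begin{equation}\label{stein}
EN_{j,t}=E\{\pi_j(\alpha^Tx)(xF_t-\nabla F_t)\}+O(\Delta_n^2)=\lambda_{j,t}\,\alpha+O(\Delta_n^2)
\end{equation}
in Euclidean norm, uniformly for bounded $t$. Here $\lambda_{j,t}=E\{\pi_j'(\alpha^Tx)F_t(x)\}$.

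We claim that $|\lambda_{j,t}|\ge c$ for some $j$ and some $\|t\|\le C$. Suppose not, and take a sequence of counterexamples. Only $\alpha$ and the $\hat\beta_l$ are involved, so we may work in $\R^{k+1}$ with $\alpha$ fixed. Along a subsequence, $\hat\theta$ converges in $\Theta$, the $\pi_j$ converge locally uniformly, and the $\pi_j'$ converge weakly in Gaussian $L^2$. The limit satisfies condition 2. It also satisfies condition 3 with $\hat\beta_l$ in place of $\beta_l$ and with lower bound $1/(2L)$.

In the limit, every $\lambda_{j,t}$ is zero. The function $J$ depends only on the $\hat\beta_l^Tx$ and is positive almost everywhere. Hence
\[
E\{\pi_j'(\alpha^Tx)\,|\,\hat\beta_1^Tx,\dots,\hat\beta_k^Tx\}=0\qquad\text{for all }j.
\]
In particular $E\pi_j'(z)=0$ for all $j$. By condition 3, some $\hat\beta_l^Tx$ then has correlation $\varsigma\ne0$ with $\alpha^Tx$. Conditioning on this variable multiplies the $r$th Hermite coefficient of $\pi_j'$ by $\varsigma^r$. So every $\pi_j'$ vanishes, contrary to condition 2. This proves the claim.

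Since $\lambda_{j,t}$ is Lipschitz in $t$, a fixed finite net of values of $t$ suffices. The coordinates of $N_{j,t}$ are sub-Gaussian with bounded variance proxy. By (\ref{stein}), Lemma \ref{lem:ht} and Markov's inequality, the following holds with probability at least $0.99$. Every thresholded vector in Algorithm \ref{alg2} is within $C\Delta_n$ of a real multiple of $\alpha$, and one of these multiples has length at least $c$. The longest vector therefore has length at least $c/2$, and normalizing it proves the theorem.\qed

\subsection{Proof of Theorem \ref{thm:lower}}

Write $z=\alpha^Tx$ and $\zeta_r(Y)=E\{h_r(z)|Y\}$. We first construct models in which
\begin{equation}\label{hidden}
\zeta_1=\cdots=\zeta_{\ell-1}=0 .
\end{equation}
For part 1, take $\pi_j=1/k$, $a_j=0$ and $b_j=j-(k+1)/2$. Then $(z,Y)$ and $(-z,Y)$ have the same law, so $\zeta_1=0$.

For part 2, let $z_1,\dots,z_{k-1}$ be the nodes of the Gauss quadrature rule for $N(0,1)$. Its weights are positive. Move the nodes to $z_j(y)=z_j+y/j$, and let $w_j(y)$ be the Gaussian mean of the $j$th Lagrange polynomial of the moved nodes. For $y$ in a small interval around zero, the nodes are distinct and the $w_j(y)$ are smooth and positive. Moreover,
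\begin{equation}\label{quad}
\sum_{j<k}w_j(y)\,Q\{z_j(y)\}=EQ(z)\qquad\text{whenever }\deg Q\le k-2 .
\end{equation}

Let $\chi\ge0$ be a nonzero smooth function with compact support in this interval. For $j<k$, set $a_j=-jz_j$, $b_j=j$ and
\[
\pi_j(z)=\frac{j\,\chi(y)\,w_j(y)}{\phi(z|0,1)},\qquad y=j(z-z_j).
\]
Scale $\chi$ so that $\sum_{j<k}\pi_j\le1/2$. Put $\pi_k=1-\sum_{j<k}\pi_j$ and $a_k=b_k=0$. These proportions are smooth, Lipschitz and nonconstant, with positive means. All the stated conditions therefore hold for some $L=L(k)$.

Let $Y^\circ=a_\cC+b_\cC z$ and $1\le r\le k-2$. For bounded measurable $F$, a change of variables and (\ref{quad}) give
\[
E\{h_r(z)F(Y^\circ)1(\cC<k)\}=\int\chi(y)F(y)\sum_{j<k}w_j(y)h_r\{z_j(y)\}\,dy=0 .
\]
Taking $F=1$ shows that $E\{h_r(z)1(\cC=k)\}=0$ as well. Since $Y^\circ=0$ when $\cC=k$, we conclude that $E\{h_r(z)|Y^\circ\}=0$. Adding the independent noise gives (\ref{hidden}) with $\ell=k-1$. In both parts, $z$ and $Y$ are dependent by Theorem \ref{thm:id} with $V=\{0\}$.

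\medskip

We now prove (\ref{lowdeg}). Expand
\[
f=\sum_{\mathbf r}\big\langle F_{\mathbf r}(Y_1,\dots,Y_n),\ H_{r_1}(x_1)\otimes\cdots\otimes H_{r_n}(x_n)\big\rangle
\]
over $\mathbf r=(r_1,\dots,r_n)$ with $\sum_ir_i\le D$. Take the coefficients symmetric within each block, so that $\sum_{\mathbf r}E\|F_{\mathbf r}\|_F^2=1$.

The law of the responses is the same under $\mathbb P$ and $\mathbb Q$, and does not depend on $\alpha$. Given $\alpha$, we have $E\{H_r(x)|Y\}=\zeta_r(Y)\alpha^{\otimes r}$, and $E\zeta_r^2\le1$. The term $\mathbf r=0$ contributes $E_{\mathbb Q}f=0$. By (\ref{hidden}) and the Cauchy--Schwarz inequality,
\begin{equation}\label{cs}
(E_{\mathbb P}f)^2\le\sum_{q=1}^DN_q\,E(\alpha^T\alpha')^q .
\end{equation}
Here $\alpha'$ is an independent copy of $\alpha$, and $N_q$ counts the $\mathbf r$ with sum $q$ whose nonzero entries are all at least $\ell$. Thus
\[
N_q\le\sum_{1\le i\le q/\ell}\binom ni\binom{q-1}{i-1}\le2^qn^{q/\ell}.
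\]

The odd moments in (\ref{cs}) vanish. Let $M$ be the size of the intersection of the two supports. Its $i$th factorial moment is at most $(s^2/p)^i$. The number of partitions of $u$ objects into $i$ blocks is at most $\binom ui u^{u-i}$, so $EM^u\le(s^2/p+u)^u$. Given $M$, the variable $s\alpha^T\alpha'$ is a sum of $M$ independent signs. For even $q$, it follows that
\[
E(\alpha^T\alpha')^q\le s^{-q}q^{q/2}EM^{q/2}\le\Big(\frac qp+\frac{q^2}{2s^2}\Big)^{q/2}\le\Big(\frac{3q}{2\kappa}\Big)^q .
\]
Substituting into (\ref{cs}) and using $q\le D$ proves (\ref{lowdeg}).\qed

\end{document}
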